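# Backward Responsibility of State Blocks: A Dichotomy for ω-Regular Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward responsibility explains a counterexample by measuring how much each part of a system could have done to prevent it. The parts are the blocks of a partition of the state space, and a block is *responsible* if its Shapley value is positive. So far, the complexity of recognising responsible blocks has been studied one class of objectives at a time.

This paper determines that complexity for every fixed ω-regular objective, where the input consists of a transition system, a simple lasso-shaped counterexample and an arbitrary partition. In the optimistic setting, the problem is in P or NP-complete, and a decidable criterion separates the two cases. The tractable side includes every LTL formula built from state predicates with ◇, ∧ and ∨. The hard side includes Büchi objectives. In the pessimistic setting, the problem is in P if the objective depends only on the first four letters of a trace, and NP-complete otherwise.

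The algorithms also apply to individual states, but the general optimistic lower bound uses non-singleton blocks. For individual states, a separate reduction shows that the optimistic problem for parity objectives is NP-complete, which answers a question of Baier et al.

## 1 Introduction

A counterexample shows that a system violates its specification, but it does not show which part of the system should be changed. Causal explanations address this by asking which modifications would have avoided the violation [6]. Mascle et al. [14] let a coalition of states resolve its nondeterminism in favour of the specification, and rank states or groups of states by their Shapley value. *Backward responsibility* [3] adapts this idea to a given counterexample: states on the counterexample that do not belong to the coalition must keep following it.

Large models are analysed by grouping their states, for example by program module [5]. Baier, Klatt, Klüppelholz, Korn and Lehmann [4] construct such groups automatically by partition refinement. Each iteration of their algorithm has to determine which blocks of the current partition have positive responsibility. We call this the *block positivity problem*.

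The known complexity results concern particular objectives. If states outside the counterexample are adversarial (the *pessimistic* setting), positivity is NP-complete for safety, reachability, Büchi and parity objectives [3,4]. If they cooperate (the *optimistic* setting), positivity for individual states is in P for reachability and Büchi objectives, and the parity case is left open in [4]. These results do not say which property of a specification makes the responsible parts easy to find.

Classifications of this kind are known in database theory, for Shapley values of regular path queries [13] and of connected homomorphism-closed graph queries [7]. They do not carry over, because here all relevant players lie on one run that is available to every coalition. This run supplies connections that a reduction cannot remove. As a result, positivity can be easy even when minimal winning coalitions are arbitrarily large.

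**Contribution.** We classify the block positivity problem for all fixed ω-regular objectives.

- We define *choice patterns*, whose existence is decidable (Section 4). We show that a choice pattern makes the optimistic problem NP-complete, even for blocks of bounded size (Section 5).
- We give a polynomial-time algorithm for every objective without a choice pattern (Section 6).
- We classify the pessimistic problem and settle the optimistic parity case for individual states (Section 7). These two proofs are short and independent of the rest.

The plan of extracting a finite pattern from a large minimal witness and then iterating it is familiar from Amarilli and Ceylan's dichotomy for probabilistic graphs [1]. Our lower bound also uses states outside the counterexample in the way that exogenous facts are used in databases [7,13].

## 2 Preliminaries

**Transition systems.** A *transition system* $\mathcal T=(S,\to,s_{\mathit{init}},\ell)$ is a finite directed graph with an initial state and a labelling $\ell\colon S\to\Sigma$, in which every state has a successor. A *run* is an infinite path from $s_{\mathit{init}}$, and its *trace* is its sequence of labels. An *objective* is an ω-regular language $L\subseteq\Sigma^\omega$. A *counterexample* is a run $\rho=uv^\omega$ whose trace is not in $L$ and where no state occurs twice in $uv$.

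**Automata and types.** Fix a nondeterministic Büchi automaton $\mathcal A$ for $L$, with state set $Q$ and acceptance on transitions. A number is *bounded* if it has an upper bound computable from $\mathcal A$ alone.

Following Büchi [9], the *type* of a finite word records, for all $q,q'\in Q$, whether the word has a run from $q$ to $q'$, and whether it has such a run with an accepting transition. We also let the type record the last letter, if there is one. Types form a finite monoid $M$. A word is *idempotent* if its type is. We identify a word with its type where only the type matters. Two standard facts are used throughout.

- **(F1)** Replacing disjoint factors of an infinite word by factors of the same type preserves the set of states from which the word is accepted. Infinitely many factors may be replaced at once.
- **(F2)** Every product of types equals the product of a subsequence with fewer than $|M|$ factors.

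**Ramsey's and Dilworth's theorems.** If the pairs of a sufficiently large set are coloured with a given number of colours, then there is a subset of any prescribed size whose pairs all have the same colour. The required size is computable [15]. Such a subset is *homogeneous*. If the colour of $i<j$ is the type of the factor of a word between $i$ and $j$, then the colour of a homogeneous set with at least three elements is idempotent.

A finite partial order whose antichains have at most $w$ elements can be partitioned into $w$ chains [10]. Such a partition can be found in polynomial time [11].

## 3 Responsibility of state blocks

We recall the definitions of [4]. For $C\subseteq S$, the system $\mathit{Engrave}(\mathcal T,\rho,C)$ is obtained by removing, at each state of $\rho$ outside $C$, all outgoing transitions except the one taken by $\rho$.

In the *optimistic* setting, $C$ *wins* if this system has a run with trace in $L$. In the *pessimistic* setting, $C$ wins if a player controlling $C$ can enforce such a trace against an opponent controlling all other states. Strategies may use memory, as in [14]. This makes no difference for the four objective classes of [4].

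**Definition 3.1 (Block positivity problem).** The input consists of $\mathcal T$, a counterexample $\rho$, a partition of $S$ into *blocks* and a block $B$. A *coalition* is a set of blocks, and it wins if its union does. The question is whether there is a losing coalition $\mathcal C$ such that $\mathcal C\cup\{B\}$ wins. In that case, $(\mathcal C,B)$ is a *block-switching pair* and $B$ is *responsible*.

Winning is monotone. Hence $B$ is responsible exactly if its Shapley value is positive, and exactly if it belongs to a minimal winning coalition. Games with a fixed ω-regular objective are solvable in polynomial time [12], so the problem is in NP in both settings. Until Section 7, we only consider the optimistic setting.

**Theorem 3.2 (Dichotomy).** *Let $L$ be a fixed ω-regular objective, given by a Büchi automaton $\mathcal A$.*

1. *If $\mathcal A$ has a choice pattern (Definition 4.4), then the optimistic block positivity problem for $L$ is NP-complete, even for blocks of bounded size.*
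2. *Otherwise, the problem is in P, and a block-switching pair can be found in polynomial time if one exists.*
3. *It is decidable whether $\mathcal A$ has a choice pattern.*

The three parts are Propositions 5.2, 6.8 and 4.7. Table 1 lists some consequences.

| Objective | Individual states | Arbitrary blocks |
|---|---|---|
| Reachability | in P [4] | in P (Ex. 4.6) |
| Fixed formula over ◇, ∧, ∨ | in P (Ex. 4.6) | in P (Ex. 4.6) |
| Büchi | in P [4] | NP-complete (Ex. 4.5) |
| Parity with colours 0, 1 | NP-complete (Prop. 7.2) | NP-complete (Prop. 7.2) |

*Table 1. Complexity of optimistic positivity.*

## 4 Choice patterns

Hardness needs two ingredients that fit on the same counterexample. The first is a long sequence of states that are all needed for winning, which will encode clauses. The second is a supply of pairs of states that have a new effect only together, which will detect inconsistent assignments.

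### 4.1 Networks and gadgets

**Definition 4.1 (Network).** A *network* $N$ is a finite directed multigraph with vertex labels in $\Sigma$ and a finite word on each edge, subject to the following conditions.

- A non-empty edge word ends with the label of the target. An edge with the empty word $\varepsilon$ joins vertices with equal labels.
- There are distinct vertices $0,\dots,n$, called *positions*. *Default edges* with non-empty words lead from each $i<n$ to $i+1$ and from $n$ to some position.
- Each edge is *fixed* or *optional*. Default edges are fixed. Optional edges start at positions and have non-empty words.
- Every vertex has a fixed outgoing edge with a non-empty word.

For a set $J$ of positions, $N[J]$ consists of the fixed edges and the optional edges that start in $J$. A walk from $0$ is *winning* if its word $w$ satisfies $\ell(0)w\in L$. The set $J$ *wins in $N$* if $N[J]$ has a winning walk.

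A transition system with a counterexample is a network. The positions are the states of $\rho$, a transition $s\to t$ carries the word $\ell(t)$, and the transitions that deviate from $\rho$ are optional.

We write $\rho[x,y]$ for the word on the default path from $x$ to $y>x$. Let $n_0$ be the least position such that some $\rho[x,n_0]$ is idempotent. The positions from $n_0$ onwards are *late*; if $n_0$ does not exist, no position is late. By Ramsey's theorem, only boundedly many positions are not late.

An *extension* adds new vertices and edges to a network. Every new edge has a new endpoint, and its old endpoint, if any, is a position. A new edge that starts at a new vertex may be *switchable*, in which case it is present only if its source is *active*. An *excursion* is a walk along new edges that starts at a position and either ends on first reaching a position again or never reaches one.

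A graph $H$ *covers* an extension with given active vertices if

- for each finite excursion, $H$ has a walk with the same endpoints and type, and
- for each infinite excursion accepted from a state $q$, $H$ has a walk with the same start that is accepted from $q$.

By (F1), the excursions of a winning walk can then be replaced by walks in $H$.

**Definition 4.2 (Gadget).** A *gadget* $\Gamma$ specifies, for each $m\ge1$, an extension $\Gamma_m$ with new vertices $a_1,b_1,\dots,a_m,b_m$. It has fixed edges $v\xrightarrow{\alpha}a_i$ from some position $v$ and switchable edges $a_i\xrightarrow{\beta}b_i$. Its remaining edges take one of two forms.

- A *serial* gadget has switchable edges $b_i\xrightarrow{\varepsilon}y$ to some position $y$, and two fixed paths
$$p\xrightarrow{e}a_1\xrightarrow{e}\cdots\xrightarrow{e}a_m\xrightarrow{e}p',\qquad x\xrightarrow{f}b_1\xrightarrow{f}\cdots\xrightarrow{f}b_m\xrightarrow{f}x'.$$
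Here $p<p'$ and $x<x'$, and the intervals $[p,p']$ and $[x,x']$ share at most an endpoint.
- A *cyclic* gadget has switchable edges $b_i\xrightarrow{\beta'}a_i$, and for some $x\le x'$ one fixed path
$$x\xrightarrow{gc}a_1\xrightarrow{c}b_1\xrightarrow{c}a_2\xrightarrow{c}\cdots\xrightarrow{c}b_m\xrightarrow{cg'}x'.$$

The words $e,f,c$ are non-empty and idempotent, and $\alpha,\beta,\beta'$ are non-empty. All words respect the vertex labels as in Definition 4.1. The displayed paths are the *detours*, and their endpoints are late positions. The *zone* of $\Gamma$ is the set of positions strictly between the endpoints of a detour.

We call $(a_i,b_i)$ a *column*. It is *complete* if both of its vertices are active. Let $\mu=|M|+3$. We write $N+\Gamma$ for the network obtained by adding $\Gamma_\mu$ to $N$ and making all new edges fixed. The gadget is *harmless for $H$* if $H$ covers $\Gamma_\mu$ whenever no column is complete.

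**Lemma 4.3 (Number of columns).** *Let $m\ge1$.*

1. *The fully active $\Gamma_\mu$ covers $\Gamma_m$.*
2. *If $\Gamma$ is harmless for $H$ and no column of $\Gamma_m$ is complete, then $H$ covers $\Gamma_m$.*
3. *If $\mu$ consecutive columns of $\Gamma_m$ are complete, then $\Gamma_m$ covers the fully active $\Gamma_\mu$.*

*Proof.* An excursion of a serial gadget uses edges outside the detours in at most three columns. Move these to the first columns, preserving their order. As $e$ and $f$ are idempotent, this preserves the type.

An excursion of a cyclic gadget passes through columns in increasing order. If it enters two columns from their predecessors with prefixes of the same type, delete the part in between. Eventually at most $|M|+1$ columns remain, and we move them to the front. A finite excursion is completed along the detour, where the final word $cg'$ absorbs the additional copies of $c$.

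In both cases, activate only the vertices whose switchable edges are used. This creates no complete column if there was none, which proves (1) and (2). For (3), shift an excursion into the complete columns. The additional detour edges at its ends are absorbed by idempotence. ∎

### 4.2 The criterion

Let $K>4$ be the bounded number fixed in the proof of Lemma 5.1.

**Definition 4.4 (Choice pattern).** A *choice pattern* $(N,E,\Gamma)$ consists of a network $N$, a set $E$ of $K$ positions containing the sources of all optional edges, and a gadget $\Gamma$ that is harmless for $N[\varnothing]$ and whose zone is disjoint from $E$. One of the following must hold.

- *Conjunctive case:* $E$ loses in $N$, and $E$ is a minimal winning set of $N+\Gamma$.
- *Disjunctive case:* $E$ is a minimal winning set of $N$, and $\varnothing$ wins in $N+\Gamma$.

**Example 4.5.** Consider $\Box\Diamond\mathsf a$ over $\{\mathsf a,\mathsf b\}$ with its one-state automaton. Take positions $0,\dots,K+2$ labelled $\mathsf b$, where all default edges carry $\mathsf b$ and the last one is a self-loop. Each $i\in E=\{1,\dots,K\}$ has an optional edge to $i-1$ with word $\mathsf b$. Add fixed edges with word $\mathsf{ab}$ from $0$ to $K$ and from $K+1$ to $K+2$. Then $E$ is a minimal winning set.

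Take the cyclic gadget with $v=x=K+1$, $x'=K+2$, $g=g'=\varepsilon$, $c=\alpha=\beta'=\mathsf b$ and $\beta=\mathsf{ab}$. Its finite excursions have the type of $\mathsf b$ or $\mathsf{ab}$. Without a complete column, its infinite excursions end in $\mathsf b^\omega$, so it is harmless. A complete column yields a winning walk. This is a disjunctive pattern.

**Example 4.6.** Let $L$ be defined by a formula built from state predicates with ◇, ∧ and ∨. By induction on the formula, every word of $L$ has a finite prefix $u$ with the following property: each infinite word that has the same first letter and contains $u$ as a scattered subword is in $L$.

Take a winning walk of $(N+\Gamma)[J]$, where $\Gamma$ is harmless for $N[\varnothing]$. Once it has produced such a prefix, we may let it leave the gadget for good. Each excursion can be spread over many columns of some $\Gamma_m$, so that it uses at most one switchable edge per column. This only inserts letters, and the resulting excursion is covered by $N[\varnothing]$. Thus $J$ wins in $N$, and there is no choice pattern.

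The objective $\Sigma^*\mathsf{abc}\,\Sigma^\omega$ has no choice pattern for a different reason. A winning walk needs only the optional edges that contribute to one occurrence of $\mathsf{abc}$, and the last optional edge before that occurrence. Minimal winning sets therefore have at most four elements.

**Proposition 4.7.** *It is decidable whether $\mathcal A$ has a choice pattern.*

*Proof.* We shrink a given pattern to bounded size. Keep the positions $0$, $n$ and $n_0$, a position $x$ for which $\rho[x,n_0]$ is idempotent, the target of the last default edge, the set $E$, and the positions to which $\Gamma$ is attached. Contract the default paths between them.

Replace every other walk between kept positions that has no kept position in its interior by a single edge. This edge is optional if the first edge of the walk is. One edge for each pair of endpoints, type and status (fixed or optional) suffices.

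For each kept position, state $q$ and status of the first edge, also retain one infinite walk that is accepted from $q$ and never returns to a kept position, if such a walk exists. It can be chosen ultimately periodic, so it can be represented by an edge to a new vertex with a self-loop.

Finally, replace every word by a shortest word of the same type. By (F1), these steps preserve winning sets and harmlessness. Only boundedly many candidates remain. Each can be checked by graph searches in its products with $M$ and $\mathcal A$. ∎

## 5 Objectives with a choice pattern

Fix a choice pattern $(N,E,\Gamma)$. Let $N'=N+\Gamma$ in the conjunctive case and $N'=N$ in the disjunctive case, so that $E$ is a minimal winning set of $N'$. We first replace one position of $E$ by an arbitrary conjunction of disjunctions.

**Lemma 5.1 (Slots).** *There is a position $d\in E$ with the following property. Given disjoint non-empty sets $S_1,\dots,S_m$ of new vertices, called* slots*, one can construct in polynomial time an extension $\Lambda$ on these vertices such that:*

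1. *$\Lambda$ has a detour, that is, a fixed path through all new vertices from a late position to a later one. The interval between these positions is disjoint from the intervals of the detours of $\Gamma$.*
2. *If every slot has an active vertex, then $N'[E\setminus\{d\}]$ together with $\Lambda$ has a winning walk.*
3. *$N[E]$ always covers $\Lambda$. If some slot has no active vertex, then $N[E\setminus\{d\}]$ covers $\Lambda$.*

*Proof.* Choose an accepting lasso in the product of $N'[E]$ and $\mathcal A$ with a simple stem and a simple cycle. Let $Z$ be the projection of the stem followed by one round of the cycle. Then $Z$ leaves each vertex at most $2|Q|$ times. A *use* of a position is a step in which $Z$ leaves it by an optional edge.

Colour each pair $d'<d''$ in $E$ by the following data:

- their labels and the type of $\rho[d',d'']$;
- the order of all their uses, and which of these lie in the cycle;
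- for any two of these uses, the type of the segment of $Z$ between them, and whether that segment visits a new vertex of $\Gamma$.

The number of colours is bounded. Discard the positions that are not late and the endpoints of detours. The rest of $E$ lies in at most three gaps between the detour intervals. Let $t=8\mu|Q|$. We fix $K$ so large that one gap must contain a homogeneous set $d_0<\dots<d_{2t}$, and we put $d=d_t$.

All words $\rho[d_i,d_{i'}]$ have the same idempotent type $e$. For each $j$, the $j$-th uses of $d_0,\dots,d_{2t}$ occur in increasing or in decreasing order of the index, and the segments between them have a common non-empty idempotent type $f_j$. Call the segment between the $j$-th uses of $d_0$ and $d_{2t}$ the *$j$-th sweep*. It lies entirely in the stem or entirely in the cycle. It avoids the new vertices of $\Gamma$, as otherwise $Z$ would visit them at least $2t>4\mu|Q|$ times.

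The order of the $j$-th use of $d_i$ and the $j'$-th use of $d_u$ depends only on $j$, $j'$ and on whether $i<u$, $i=u$ or $i>u$. This has two consequences.

First, a segment between the $j$-th uses of $d_i$ and $d_{i'}$ contains no use of $d_u$ if $u$ is smaller than both $i$ and $i'$, or larger than both. Such a segment therefore lies in $N[E\setminus\{d\}]$ if $i,i'<t$ or $i,i'>t$.

Secondly, let $j\ne j'$. If the order is the same for $i<u$ and for $i>u$, then by monotonicity it is also the same for $i=u$, and the two sweeps are disjoint. Otherwise, each of the two sweeps contains both the $j$-th and the $j'$-th use of $d$. A maximal family of pairwise disjoint sweeps thus contains all uses of $d$.

To construct $\Lambda$, lead a detour from $d_0$ through the vertices of $S_1,\dots,S_m$, slot by slot, to $d_{2t}$. Each of its edges carries $e$. Put $S_0=\{d_0\}$ and $S_{m+1}=\{d_{2t}\}$. For each increasing sweep $j$ and each $i$, add edges with word $f_j$ from all of $S_i$ to all of $S_{i+1}$. For each decreasing sweep, add them from $S_{i+1}$ to $S_i$. These additional edges are switchable if they start at a new vertex.

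Property (1) holds by construction. For (2), replace each sweep of the maximal family by a walk through one active vertex per slot.

For (3), call detour edges and edges of increasing sweeps *rising*, and all other edges *falling*. For $i<i'$, the graph $N[E]$ has a walk of every rising type from $d_i$ to $d_{i'}$, and a walk of every falling type from $d_{i'}$ to $d_i$. An excursion leaves $d_0$ by a rising edge and enters it by a falling edge, and conversely for $d_{2t}$. We keep the first and last edge of a finite excursion and shorten the rest by (F2) to fewer than $|M|$ edges. These can be imitated by changing the index by $\pm1$, starting in the middle of the index range.

An infinite excursion has infinitely many rising and falling edges. If it is accepted from $q$, then so is a sequence $\pi\sigma^\omega$, where $\pi\sigma$ is a prefix of the excursion, $\pi$ is non-empty and $\sigma$ has both a rising and a falling edge. By (F2), we may shorten $\pi$ to at most $|M|$ edges, keeping its first edge, and $\sigma$ to at most $3|M|$ edges, keeping one of each kind. The order constraints that $\sigma$ imposes on a closed sequence of indices are then acyclic. They can therefore be met by indices in the middle of the range, and $\pi$ is imitated as before.

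These constructions need a range of at most $5|M|+4<t$ indices. Now suppose that slot $S_\tau$ has no active vertex. An excursion that starts at $d_{2t}$ cannot reach $d_0$, and we imitate it with indices above $t$. An excursion that starts at $d_0$ is imitated with indices below $t$ until it first reaches $S_\tau$. If it does so, its next edge is a detour edge, and it can no longer return to $d_0$. We imitate this edge by a default path across $d$ and use indices above $t$ for the remainder. No optional edge of $d$ is needed. ∎

**Proposition 5.2.** *If $\mathcal A$ has a choice pattern, then the optimistic block positivity problem is NP-hard, even for blocks of bounded size.*

*Proof.* We reduce from 3SAT where each variable occurs in at most four clauses, which is NP-complete [16].

*The graph.* Let $X$ consist of $N[E\setminus\{d\}]$ with all edges made fixed, together with $\Lambda$ and some $\Gamma_m$. The extension $\Lambda$ has one slot per clause, with one vertex per literal, and one additional singleton slot. The extension $\Gamma_m$ has $\mu$ consecutive columns per variable. There is also a *test part*: a further singleton slot in the disjunctive case, and $\mu$ further columns in the conjunctive case.

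Let $\pi$ be the walk that starts at $n_0$, takes each detour once and otherwise follows default edges. It visits each new vertex exactly once.

Subdivide the edges of $X$ so that each carries at most one letter. Only the first part of a switchable edge stays switchable. Then eliminate empty edges by composing them with the subsequent edges. No empty edge enters a vertex of $\Lambda$ or $\Gamma_m$, so every switchable edge is still controlled by its source.

*The transition system.* Write $\rho[0,n_0]=uz$ with $z$ non-empty and idempotent. The new counterexample is a lasso of fresh states. Its trace is $\ell(0)uz^j$ followed by the word of $\pi$, where $j$ is the number of literals plus two. The states at the ends of the $j$ copies of $z$ are the *entry states*. Each vertex $a$ of $\Lambda$ or $\Gamma_m$ has one copy $\bar a$ on this lasso.

The states outside the lasso are the vertices of $X$, and the fixed edges of $X$ are transitions. A switchable edge that starts at $a$ becomes a transition from $\bar a$. Whenever one of these transitions leads to a vertex $a'$ that has a copy, we also add the transition to $\bar a'$. Finally, the initial state receives the outgoing transitions of vertex $0$, and each entry state receives those of vertex $n_0$.

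*The blocks.*

- The block of a literal contains the copies of its slot vertices. For a positive literal, it also contains the $\bar a_i$ in the columns of its variable. For a negative literal, it contains the $\bar b_i$ in these columns.
- The block $B_0$ contains the initial state and the copy of the additional singleton slot.
- The block $B$ contains the copies of the vertices of the test part.

Each of these blocks also receives one entry state. All other states form singleton blocks, which have no influence on winning.

A coalition activates the vertices whose copies it contains. Every run of the engraved system projects to a walk in $X$, once the initial power of $z$ is replaced by $z$. Conversely, if the coalition contains $B_0$, then every walk from $0$ lifts to a run: visit $\bar a$ instead of $a$ exactly when the next edge is switchable. If the coalition contains an entry state but not $B_0$, its runs correspond in the same way to the walks that begin with the default path to $n_0$.

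Call a coalition *full* if every slot has an active vertex. A full coalition contains $B_0$. Call a coalition *inconsistent* if some column is complete. In that case, $\mu$ consecutive columns are complete. By Lemmas 4.3 and 5.1, a coalition that is neither full nor inconsistent loses, because $E\setminus\{d\}$ loses in $N$. In particular, the new lasso is a counterexample.

*Conjunctive case.* A coalition that is not full loses, because $E\setminus\{d\}$ loses in $N+\Gamma$. A consistent coalition loses, because $E$ loses in $N$. A full and inconsistent coalition wins by Lemmas 5.1(2) and 4.3(3). Adding $B$ makes any coalition inconsistent and does not affect the slots. So $B$ is responsible exactly if there is a full consistent coalition, that is, if the formula is satisfiable.

*Disjunctive case.* A coalition that contains $B_0$ wins exactly if it is full or inconsistent. It therefore forms a block-switching pair with $B$ exactly if it is consistent and misses only the test slot. Such a coalition exists exactly if the formula is satisfiable.

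It remains to exclude pairs $(\mathcal C,B)$ with $B_0\notin\mathcal C$. Here $\mathcal C\cup\{B\}$ is not full. If it wins, then it is inconsistent, so $\mathcal C$ contains an entry state. By Lemma 5.1(3), the winning walk can be changed to avoid $\Lambda$, and it then lifts to a run for $\mathcal C$. So $\mathcal C$ wins as well. ∎

## 6 Determining the responsible blocks

Throughout this section, $\mathcal A$ has no choice pattern. Minimal winning coalitions of bounded size can be found by enumeration. We show that every larger one, after removal of $B$, lies in a losing set that is described by boundedly many positions and a bounded amount of further information.

### 6.1 Adding gadgets without changing the winner

**Definition 6.1 (Conflict).** A *conflict for $H$* is a triple $(\Gamma^1,\Gamma^2,\Gamma^3)$ of gadgets that are harmless for $H$ and have pairwise disjoint zones, such that $H+\Gamma^{i+1}$ covers the fully active $\Gamma^i_\mu$ for $i=1,2$. *Adding the conflict* means adding $\Gamma^1$.

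Having three gadgets will allow us to keep the zone away from the positions needed for a pattern.

**Lemma 6.2 (Conflicts have no effect).** *Let $F$ be a set of positions of a network $N$. Suppose that some set wins in $N$, and that every winning $J\supseteq F$ satisfies $|J\setminus F|\ge4K$. Then adding a conflict for $N[F]$ does not change which supersets of $F$ win.*

*Proof.* Suppose that $J\supseteq F$ loses in $N$ and wins in $N+\Gamma^1$. Choose $J_1$ minimal among the sets between $F$ and $J$ that win in $N+\Gamma^1$.

Assume that $J_1\setminus F$ contains a set $E$ of $K$ positions outside the zone of $\Gamma^1$. Delete the optional edges that start outside $J_1$, and fix those that start in $J_1\setminus E$. The result is a conjunctive pattern. Hence fewer than $K$ positions of $J_1\setminus F$ lie outside this zone.

The set $J_1$ also wins in $N+\Gamma^2$. Choose $J_2$ minimal among the sets between $F$ and $J_1$ that do so. By the same argument, fewer than $K$ positions of $J_2\setminus F$ lie outside the zone of $\Gamma^2$. The two zones are disjoint, so $|J_2\setminus F|<2K$.

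Now choose $J_3$ minimal among the supersets of $J_2$ that win in $N$. Then $|J_3\setminus J_2|\ge2K$. For $i=2$ or $i=3$, this difference contains a set $E$ of $K$ positions outside the zone of $\Gamma^i$. The set $J_2$ wins in $N+\Gamma^i$. Deleting the optional edges outside $J_3$ and fixing those of $J_3\setminus E$ therefore gives a disjunctive pattern, a contradiction. ∎

Write $x\prec y$ if there are late positions $x=x_0<\dots<x_6=y$ such that all $\rho[x_i,x_{i+1}]$ have the same idempotent type. By Ramsey's theorem, there is a bounded $R$ such that any $R$ positions include two with $x\prec y$.

**Lemma 6.3 (Redirecting a walk).** *Let $p\prec\hat p$ and $x\prec y$ with $\ell(x)=\ell(y)$. Suppose that $H=N[F]$ has walks of the same non-empty type $\alpha$ from a position $v$ to $p$ and to $\hat p$, and a walk with a non-empty word $\beta$ from $\hat p$ to $x$. Then there is a conflict for $H$ whose addition provides a walk of type $\alpha\beta$ from $v$ to $y$.*

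*Proof.* Let $p_0<\dots<p_6$ and $x_0<\dots<x_6$ witness the two relations, with types $e$ and $f$. If $p_3\le x_3$, take the first three intervals of the first sequence and the last three of the second. Otherwise, take the last three of the first and the first three of the second. These six intervals have disjoint interiors. Let $\Gamma^i$ be the serial gadget with data $v,y,\alpha,\beta,e,f$ whose detours span the $i$-th chosen interval of each sequence.

Consider an excursion without a complete column. While it is on the first detour, its type is $\alpha$ or $\alpha e$ if it entered from $v$, and $e$ if it entered along the detour. In each case, $H$ has a walk of this type from the same start to $\hat p$. If the excursion follows this detour to its end, it is imitated by a default path, preceded by the walk from $v$ to $p$ where necessary.

If the excursion takes a $\beta$-edge, it must then take at least one $f$-edge. It is imitated by going to $\hat p$, then to $x$, and then along default edges to its endpoint. Excursions that start on the second detour are imitated by default paths. So the gadgets are harmless.

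A complete column adds only excursions to $y$. They have type $\alpha\beta$ or $\alpha e\beta$ from $v$, or type $e\beta$ from the start of the first detour. The default path from this start in $\Gamma^i$ to the one in $\Gamma^{i+1}$ has type $e$. Hence $H+\Gamma^{i+1}$ covers $\Gamma^i_\mu$. ∎

### 6.2 Skipping parts of the counterexample

Let $G$ be the network of an input. Suppose that $B$ belongs to a minimal winning coalition $\mathcal D$ with more than $k$ blocks, where $k$ is a sufficiently large bounded number.

Start with the positions in the blocks of $\mathcal D\setminus\{B\}$ and add the positions of $B$ one by one. This yields a losing set $C$ and a position $s$ such that $U=C\cup\{s\}$ wins. Every winning subset of $U$ meets every block of $\mathcal D$, and so it has more than $k$ elements.

A *move* is a walk in $G$ from a position to a position, with at least one edge and no position in its interior. Only its first edge can be optional.

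Lemma 6.3 requires a prefix whose type leads to two related positions. We first isolate the prefixes for which this may fail. For a set $A$ of positions, let $V(A)$ be the set of pairs $(x,\alpha)$ such that $G[A]$ has a walk of type $\alpha$ from $0$ to $x$. A pair $(x,\alpha)\in V(A)$ is *rare for $A$* if there is no $x'\prec x$ with $(x',\alpha)\in V(A)$. At most $r=R|M|$ pairs are rare for $A$. Define $P_0=\varnothing$ and
$$P_{i+1}=P_i\cup\{x\in C\mid\text{some }(x,\alpha)\text{ is rare for }P_i\text{ or for }P_i\cup\{s\}\}.$$
Put $P=P_r$, so that $|P|\le2r^2$.

**Definition 6.4 (Skip).** A *skip* is a fixed edge $x\xrightarrow{\varepsilon}y$ between late positions with $\ell(x)=\ell(y)$ such that

- there is a position $z$ with $x<z\prec y$ for which $\rho[x,z]$ and $\rho[z,y]$ have the same type, and
- for both $A=P$ and $A=P\cup\{s\}$ and for all $\alpha$, we have $(x,\alpha)\in V(A)$ exactly if $(y,\alpha)\in V(A)$.

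Every skip satisfies $x\prec y$. The skips can be computed in polynomial time from $G$, $P$ and $s$. By Ramsey's theorem, any set of positions with no skip between two of its members has bounded size.

Let $N_0$ be obtained from $G$ by deleting the optional edges that start outside $U$ and fixing those that start in $P$. In $N_0$, the set $C$ loses, $U$ wins, and every winning set has more than $k-|P|$ elements.

**Lemma 6.5 (Initial segments).** *Let $J\subseteq U$ and $A=P\cup(J\cap\{s\})$. Take a walk from $0$ that consists of moves of $N_0[J]$ and skips. List its visits to positions as pairs of the position and the type read so far. If all pairs before some entry of this list are rare for $A$, then that entry belongs to $V(A)$.*

*Proof.* After removing repetitions, the entry is preceded by at most $r$ pairs. A skip leads from a pair in $V(A)$ to a pair in $V(A)$ that is not rare. So only the last step can be a skip, and it suffices to treat moves.

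Put $A_i=P_i\cup(J\cap\{s\})$. We show by induction that the pair reached after $i$ moves lies in $V(A_i)$. This is clear for $i=0$. If a pair in $V(A_i)$ is rare for $A$, then it is rare for $A_i$, because $V(A_i)\subseteq V(A)$. If the next move starts with an optional edge of $G$, its source therefore belongs to $A_{i+1}$. Hence the next pair lies in $V(A_{i+1})$. ∎

**Lemma 6.6 (Skips have no effect).** *The network $\hat N$ obtained from $N_0$ by adding all skips has the same winning sets as $N_0$.*

*Proof.* We add the skips one at a time. Let $N$ be the current network, and suppose that $J\subseteq U$ wins after the skip from $x$ to $y$ is added. We show that $J$ wins in $N$.

Choose a winning walk $Z$ that is the projection of a product lasso with a simple stem and a simple cycle. The occurrences of the new skip cut $Z$ into *stretches* $Z_0,Z_1,\dots$. Every finite stretch ends at $x$. Every finite stretch after $Z_0$ starts at $y$ and contains a move, since skips only lead forward. There are at most $2|Q|+1$ distinct finite stretches, and each enters any position at most $2|Q|$ times.

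Let $w=2|Q||M|R+1$. A finite stretch is *long* if it has at least $w$ moves, and *short* otherwise. Let $F$ consist of $J\cap\{s\}$ and of those positions in $J$ at which one of the last $w$ moves of some finite stretch starts. Then $F\subseteq J$, and $|F|$ is bounded independently of $k$.

For $k\ge|P|+|F|+4K$, Lemma 6.2 applies to $F$. It continues to apply after each added conflict, because the winning supersets of $F$ do not change. It therefore suffices to make $J$ win by adding finitely many conflicts.

Call $(v,\alpha)$ *doubled* if the current network, restricted to $F$, has walks of type $\alpha$ from $v$ to both $x$ and $y$. We assign to each finite stretch $Z_i$ an *anchor*, which is an earlier visit of $Z$ to a position $v$. We then arrange that $(v,\alpha)$ is doubled, where $\alpha$ is the type of $Z$ from the anchor to the end of $Z_i$.

- *$Z_i$ is long.* The anchor is the start of its last $w$ moves. Among the targets of the first $w-1$ of these moves, at least $R$ distinct positions are reached from the anchor with the same type. Two of them satisfy $p\prec\hat p$. Apply Lemma 6.3, where $\beta$ is the remainder of $Z_i$ after $\hat p$.
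- *$Z_i$ is short and $i>0$.* Keep the anchor of $Z_{i-1}$. Apply Lemma 6.3 with $(p,\hat p)=(x,y)$, where $\beta$ is the word of $Z_i$.
- *$Z_0$ is short.* The anchor is the start of $Z$. With $A$ as in Lemma 6.5, consider the first pair of $Z_0$ that is not rare, or the last pair if all are rare. This pair lies in $V(A)$. If a move of $Z_0$ follows it, then it is not rare, and Lemma 6.3 applies. Otherwise only skips follow it, and the required pair is already doubled by Definition 6.4.

Suppose that $Z$ has finitely many finite stretches or infinitely many long ones. Then each anchor serves finitely many stretches, and by periodicity finitely many conflicts suffice. For each anchor, replace the part of $Z$ from the anchor through the last skip that it serves by a walk of the same type to $y$. These parts are disjoint and contain all occurrences of the new skip. By (F1), $J$ wins.

Otherwise, there is a last anchor $v$, and the stretches eventually repeat a sequence of short stretches with words $\gamma_1,\dots,\gamma_t$. Put $\gamma=\gamma_1\cdots\gamma_t$. The word of $Z$ from the anchor is $\alpha\gamma^\omega$, where $\alpha$ ends with a stretch. As above, we treat the earlier anchors and make $(v,\alpha)$ and $(v,\alpha\gamma)$ doubled.

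Let $e=\rho[x,y]$, and let $z$ be as in Definition 6.4. The default paths from $x$ to $z$ and to $y$ both have type $e$, and $z\prec y$. So Lemma 6.3 makes $(x,e\gamma_1)$ doubled. Further applications make $(x,e\gamma)$ doubled. In particular, there is now a closed walk of type $e\gamma$ at $x$.

Consider the cyclic gadget with the given $v$ and $\alpha$, and with $x'=x$, $g=\varepsilon$, $c=e$ and $g'=\beta=\beta'=\gamma$. Without a complete column, an excursion never takes two switchable edges in a row. Its word is therefore a finite or infinite product of factors of type $e\gamma$, preceded by $\alpha$ or $\alpha\gamma$ if it enters from $v$. The walks constructed above cover these excursions, so the gadget is harmless.

Its zone is empty, so three copies of it form a conflict. Adding this conflict provides a walk with word $\alpha\gamma^\omega$ from $v$, and $J$ wins. ∎

### 6.3 Describing a losing set

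Reachability by skips is a partial order whose antichains have bounded size. By Dilworth's theorem, we can partition the positions into boundedly many chains. A *node* is a pair $(x,q)$ of a position and an automaton state. A *track* is the set of nodes whose position lies in a given chain and whose state is a given $q$.

Define a graph $\mathcal P$ on the nodes. A skip from $x$ to $y$ gives edges $(x,q)\to(y,q)$. A move of $G[C]$ from $x$ to $x'$, together with a run from $q$ to $q'$ on its word, gives a *move edge* $(x,q)\to(x',q')$. This edge is *accepting* if the run has an accepting transition, and *backward* if $x'\le x$. Its *shape* consists of these two flags and the tracks of its endpoints. The initial nodes are the $(0,q)$ where $\mathcal A$ can reach $q$ from an initial state by reading $\ell(0)$.

List the reachable strongly connected components of $\mathcal P$ in topological order. A union of consecutive components is *unsafe* if the shapes of the move edges inside it, viewed as edges between tracks, admit a closed walk that contains an accepting shape and a backward shape. Otherwise it is *safe*. By Lemma 6.6, $C$ loses in $\hat N$. Hence no single component contains an accepting edge, and every component is safe.

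Cut the list greedily into maximal safe pieces, called *levels*, and number them from $1$. Unreachable nodes get level $0$. Because of the skips, the level is non-decreasing along each track.

**Lemma 6.7 (Few levels).** *The number of levels is bounded.*

*Proof.* The union of two consecutive levels is unsafe. If there are sufficiently many levels, then many disjoint such unions have the same set of shapes. These admit a common closed walk of shapes that has bounded length, starts with a backward shape and contains an accepting one.

Follow this closed walk repeatedly, realising each successive shape by a move edge in the next of the unions. The target of one edge and the source of the next lie on the same track, and the latter has the higher level. They are therefore connected by skips.

The rounds start at reachable nodes $(z,q)$ with a common $q$ and increasing $z$. The walk between any two of them has an accepting run from $q$ to $q$. Each such $z$ also lies on a closed walk: take the backward move and return along default edges. Some power of this closed walk is idempotent.

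By Ramsey's theorem, a bounded number of rounds yields late positions $z_0<\dots<z_{6\mu}$ and non-empty idempotent words $g$ and $c$ such that

- for all $i<j$, there is a walk of type $g$ from $z_i$ to $z_j$,
- every $z_i$ has a closed walk of type $c$, and
- $(z_0,q)$ is reachable and $g^\omega$ is accepted from $q$.

The walks in the first two items lie in $\hat N[F]$ for some $F\subseteq C$ whose size is bounded independently of $k$. We may thus assume $k\ge|P|+|F|+4K$, so that Lemma 6.2 applies. By (F2), if $j-i\ge\mu$, then every word in $g\{c,g\}^*g$ has the type of a walk from $z_i$ to $z_j$ in $\hat N[F]$.

For $0\le i<6$ and $\beta'\in\{c,g\}$, let $\Gamma(i,\beta')$ be the cyclic gadget with $v=x=z_{i\mu}$ and $x'=z_{(i+1)\mu}$, with the given $g$, $c$ and $\beta'$, and with $g'=\alpha=\beta=g$. All its finite excursions have words in $g\{c,g\}^*g$, so $\hat N[F]$ covers them. Its infinite excursions begin with the idempotent word $g$. For $i<5$, they can hence be imitated by walking to $z_{(i+1)\mu}$ and entering $\Gamma(i+1,\beta')$.

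Without a complete column, an infinite excursion has a word $u(c\beta')^\omega$ with $u\in g\{c,g\}^*$. For $\beta'=c$, it is covered by $\hat N[F]$. So $(\Gamma(3,c),\Gamma(4,c),\Gamma(5,c))$ is a conflict. Adding it provides a walk with word $(gc)^\omega$ from $z_{3\mu}$.

For $\beta'=g$, the word $u(cg)^\omega$ is equivalent by (F1) to $ucg\,(gc)^\omega$. For $i\le2$, we can imitate $ucg$ by a walk to $z_{3\mu}$ and then use the gadget just added. So $(\Gamma(0,g),\Gamma(1,g),\Gamma(2,g))$ is now a conflict. Adding it provides a walk with word $g^\omega$ from $z_0$.

After both additions, $C$ wins. This contradicts Lemma 6.2. ∎

Given tracks and a level function, the *signatures* of a position $x$ are defined as follows. Each move from $x$ in $G$, together with a run on its word, contributes its shape and the levels of its source and target node. In addition, $x$ has the signature $\top$ if, for some node $(x,q)$ of positive level, $G$ has an infinite walk from $x$ that never returns to a position and is accepted from $q$. For a bounded number of levels, there are boundedly many possible signatures, and those of $x$ can be computed in polynomial time.

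From now on, let $k$ also exceed the bounds on $|P|$ and on the number of levels.

> **Algorithm 1.** Deciding optimistic block positivity when there is no choice pattern.
>
> 1. **for** each coalition $\mathcal C$ of at most $k$ blocks:
> 2. &emsp;**if** $(\mathcal C,B)$ is a block-switching pair, **return** it
> 3. **for** each position $s$ and each set $P$ of at most $k$ positions:
> 4. &emsp;compute the skips and a partition into a minimum number of chains
> 5. &emsp;**for** each function from nodes to $\{0,\dots,k\}$ that is non-decreasing on each track:
> 6. &emsp;&emsp;**for** each set $\Theta$ of signatures:
> 7. &emsp;&emsp;&emsp;$C^*\gets$ the positions whose signatures all belong to $\Theta$
> 8. &emsp;&emsp;&emsp;$\mathcal C\gets$ the blocks other than $B$ whose positions all belong to $C^*$
> 9. &emsp;&emsp;&emsp;**if** $(\mathcal C,B)$ is a block-switching pair, **return** it
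> 10. **return** "not responsible"

**Proposition 6.8.** *If $\mathcal A$ is fixed and has no choice pattern, then Algorithm 1 solves the optimistic block positivity problem in polynomial time.*

*Proof.* There are boundedly many tracks, and a function in line 5 is determined by $k$ thresholds per track. All loops therefore have polynomially many iterations. Every returned pair has been tested, so positive answers are correct.

Let $B$ belong to a minimal winning coalition $\mathcal D$. If $|\mathcal D|\le k$, then line 2 succeeds. Otherwise, consider the iteration with $s$, $P$ and the levels constructed above, where $\Theta$ is the set of all signatures of positions in $C$. Then $C\subseteq C^*$. Hence $\mathcal C$ contains $\mathcal D\setminus\{B\}$, and $\mathcal C\cup\{B\}$ wins. It remains to show that $C^*$ loses.

Every move edge of $G[C^*]$ has the same shape and the same endpoint levels as some move edge of $\mathcal P$. Along a run of $\mathcal A$ on a walk from $0$ in $G[C^*]$, the level is therefore positive and never decreases. As $C$ loses, we have $\top\notin\Theta$. An accepting run would thus visit positions infinitely often and eventually stay within one level.

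Within that level, it would traverse a cycle of move edges that contains an accepting edge. Every such cycle also contains a backward edge. Its shapes would show that the level is unsafe, a contradiction. ∎

**Remark 6.9.** For these objectives, the responsible individual states can be found in polynomial time by choosing the partition into singletons. Likewise, the positivity tests in the optimistic refinement algorithm of [4] take polynomial time for every partition. The degree of the polynomial depends on $\mathcal A$ through Ramsey numbers, so Algorithm 1 is not meant to be implemented as stated.

## 7 Pessimistic responsibility and individual states

In the pessimistic setting, the opponent provides conjunctions directly, and almost every objective is hard. The following reduction is a fixed-depth variant of those for particular objectives in [3,14].

**Proposition 7.1.** *Let $L$ be a fixed ω-regular objective. If membership in $L$ is determined by the first four letters, then the pessimistic block positivity problem is in P. Otherwise it is NP-complete, even for singleton blocks.*

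*Proof.* In the first case, only a prefix $s_0s_1s_2s_3$ of a play matters. After $s_0s_1s_2$, the condition for winning is constant or is "$s_2\in C$". After $s_0s_1$, the player wins if $s_1\in C$ and the condition of some successor holds, or if the conditions of all successors available to the opponent hold. The state $s_0$ lies on $\rho$, so the opponent has no choice there. Winning is therefore described by a monotone DNF formula of polynomial size. After replacing states by their blocks, $B$ is responsible exactly if it occurs in an inclusion-minimal term.

In the second case, some word $w_0w_1w_2w_3$ has a continuation in $L$ and a continuation outside $L$. Both can be chosen ultimately periodic. Given a 3SAT formula, we build a layered system whose states at depth $i\le3$ are labelled $w_i$. The counterexample is a separate losing lasso from the initial state. At depth 3, there is one state per literal and a state $s$. Each of these chooses between a winning and a losing continuation. The initial state has the following further successors.

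- A state $a$. It has one successor per clause, which leads to the literals of that clause. It also has a successor that leads only to $s$, and a successor from which the only trace is winning.
- For each variable, a state whose only successor leads to the two literals of that variable.

Suppose that $(C,s)$ is a switching pair. Then the initial state is in $C$ and $a\notin C$. Since $C\cup\{s\}$ wins through $a$, every clause has a literal in $C$. Since $C$ loses, it does not contain both literals of any variable. So the formula is satisfiable. Conversely, the initial state, the clause states and the true literals of a satisfying assignment form a switching pair with $s$. ∎

Finally, we answer the question left open in [4]. The reduction is based on the hardness of finding an induced cycle through a given vertex [2,8]. We give a direct proof.

**Proposition 7.2.** *The optimistic positivity problem for individual states and parity objectives is NP-complete, even if only the colours 0 and 1 are used.*

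*Proof.* Membership in NP is shown in [4]. With colours 0 and 1, a run is winning exactly if it visits colour 1 finitely often.

Given a 3SAT formula, form a sequence of layers. The first layer is $\{s\}$. It is followed by one layer per variable, containing its two literals, and then by one layer per clause, containing its literal occurrences. Connect each layer completely to the next one, and the last layer to $s$. Add an edge from each occurrence to the opposite literal in its variable layer. All these states have colour 0. Let $\rho$ list them, separated by fresh states of colour 1, and end in a self-loop of colour 1.

A set $C$ wins exactly if it contains a cycle of the layered graph. If $(C,s)$ is a switching pair, then $C\cup\{s\}$ contains a cycle through $s$, so $C$ meets every other layer. If $C$ also contained an occurrence and its opposite literal, it would contain a cycle without $s$. Hence any choice of one literal of $C$ per variable layer satisfies the formula.

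Conversely, take the true literals of a satisfying assignment and one true occurrence per clause. This set contains no cycle, and adding $s$ creates one. ∎

## 8 Conclusion

For every fixed ω-regular objective, the block positivity problem is in P or NP-complete, in both the optimistic and the pessimistic setting. The pessimistic boundary depends only on how early the objective is decided. The optimistic boundary is given by the decidable existence of a choice pattern. Without such a pattern, every responsible block has a switching coalition that is small or is described by boundedly many positions of the counterexample.

The classification of optimistic positivity for singleton partitions remains open. Its tractable side contains all objectives without a choice pattern, and it also contains Büchi objectives, which have one. It also remains open how efficiently choice patterns can be detected and how far the exponent of Algorithm 1 can be reduced.
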